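\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tn}{\lfloor tn\rfloor}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Positively stable Schur complement preconditioners for block tridiagonal saddle point problems: minimal polynomials and worst-case GMRES convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the block-diagonal preconditioner formed from nested Schur complements with alternating signs, for block tridiagonal saddle point problems with $n$ blocks. When all diagonal blocks but the first vanish, Cai, Ju and Li proved that the preconditioned matrix is positively stable and, if diagonalizable, is annihilated by a polynomial of degree $n(n+1)/2$. We show that this matrix is always diagonalizable and find its minimal polynomial. For symmetric problems whose diagonal blocks are semidefinite with alternating signs, we obtain an asymptotically sharp stability margin and determine, for large $n$, the order of the worst-case GMRES residual in the norm defined by the preconditioner. If the Schur complements are approximated with relative error $\delta\le1/2$, the residual after $tn$ steps has exact order $(1/n+\delta)^j$ for $jc_*<t<(j+1)c_*$. Here $2.19<c_*<2.25$, and the implied constants depend only on $t$. For exact Schur complements and vanishing diagonal blocks after the first, $c_*$ is replaced by $2$. In contrast, the worst-case residual after $tn$ steps of MINRES with the exact positive definite preconditioner tends to $1/\cosh(\pi t/4)$.
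\end{abstract}

{\bf Keywords} Schur complement; block tridiagonal systems; positively stable preconditioners; GMRES; Faber polynomials.

\section{Introduction}
Twofold saddle point systems, and their analogues with more blocks, occur in poroelasticity, in coupled flow problems and in optimization with PDE constraints \cite{BG,CJL,PP,SZ}. In the $n$-tuple case the system matrix is
\begin{equation}\label{An}
\cA_n=\begin{bmatrix}
A_1&B_1^T&&\\
C_1&-A_2&\ddots&\\
&\ddots&\ddots&B_{n-1}^T\\
&&C_{n-1}&(-1)^{n-1}A_n
\end{bmatrix},
\end{equation}
where all blocks are real and $A_i$ has order $n_i\ge1$. The twofold problem is the case $n=3$. The nested Schur complements
$$
S_1=A_1,\qquad S_{i+1}=A_{i+1}+C_iS_i^{-1}B_i^T
$$
are assumed to be invertible throughout. They give two block-diagonal preconditioners,
$$
\cS_n=\mathrm{diag}(S_1,S_2,\ldots,S_n),\qquad
\cD_n=\mathrm{diag}(S_1,-S_2,\ldots,(-1)^{n-1}S_n).
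$$
We use the following two assumptions, separately or together.
\begin{itemize}
\item[(S)] $C_i=B_i$, and every $A_i$ is symmetric positive semidefinite. Every $S_i$ is then symmetric positive definite (SPD).
\item[(Z)] $A_i=0$ for $i=2,\ldots,n$.
\end{itemize}

Most of the existing theory concerns $\cS_n$. The case $n=2$ is treated in \cite{Ipsen,MGW}. Under (S), Sogn and Zulehner \cite{SZ} found the sharp bound for the condition number of $\cS_n^{-1}\cA_n$, which grows like $4n/\pi$. Intervals containing the eigenvalues were obtained by Bradley and Greif \cite{BG} for $n=3$, by Pearson and Potschka \cite{PP} for $n=4$, and by Bergamaschi, Mart\'inez, Pearson and Potschka \cite{BMPP} for every $n$, also with inexact Schur complements. For MINRES with $\cS_n$, these results guarantee a tolerance $\varepsilon$ within $O(n\log(2/\varepsilon))$ steps.

For $n=2$, a change of sign is a familiar way to move the spectrum into the right half-plane \cite{BS}. Cai, Ju and Li \cite{CJL} studied $\cT_n=\cD_n^{-1}\cA_n$ for general $n$. Their main result \cite[Theorem 3.2]{CJL} says that, under (Z), the eigenvalues of $\cT_n$ are roots of the polynomials $\bar p_1,\ldots,\bar p_n$ defined by
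\begin{equation}\label{pbar}
\bar p_0=1,\qquad \bar p_1=\lambda-1,\qquad \bar p_{k+1}=\lambda\bar p_k+\bar p_{k-1}.
\end{equation}
They prove that these roots have positive real parts, so that $\cD_n$ is a \emph{positively stable} preconditioner. If $\cT_n$ is also assumed to be diagonalizable, it is annihilated by $\bar p_1\cdots\bar p_n$, and GMRES terminates within $n(n+1)/2$ steps. They also prove positive stability for symmetric problems with all $A_i$ SPD \cite[Theorem 3.1]{CJL}. In their experiments the positively stable choice of signs is the fastest. Positive stability alone does not imply such an advantage: for $n=2$ and a natural starting vector, the two signs give equal residual norms \cite{FRSW}. Moreover, the standard field-of-values bounds do not apply, because the field of values can contain the origin. Chen and Greif \cite{CG} address this last difficulty for certain $2$-by-$2$ block systems.

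In this paper we strengthen the theorem of \cite{CJL} in three ways. First, under (Z), we remove the diagonalizability assumption and determine all multiplicities. Second, we prove positive stability on the whole class (S), with the asymptotically sharp margin $\pi^2/n^3$. Third, we show that polynomials of degree linear in $n$ almost annihilate $\cT_n$, and we determine how well they can do so. This is our main result, Theorem \ref{main}. Under (S) and (Z), the worst-case GMRES residual after $tn$ steps has exact order $n^{-j}$ for $2j<t<2j+2$ and large $n$. The upper bound also holds under (Z) alone, in a norm adapted to the problem. Under (S) alone, and with Schur complements of relative accuracy $\delta\le1/2$, the exact order is $(1/n+\delta)^j$ for $jc_*<t<(j+1)c_*$, where $2.19<c_*<2.25$.

We also compute the limit of the worst-case MINRES residual for $\cS_n$. Thus, under (S) and with exact Schur complements, a fixed tolerance $\varepsilon$ costs at most $(c_*+o(1))n$ steps with $\cD_n$ as $n\to\infty$, against $(\frac4\pi\operatorname{arccosh}\frac1\varepsilon+o(1))n$ steps in the worst case with $\cS_n$. To our knowledge, no such separation between the two preconditioners has been proved before.

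The paper is organized as follows. Section \ref{sec:fact} introduces a factorization of the preconditioned matrix and a family of scalar models. Section \ref{sec:spec} treats positive stability and the minimal polynomial. The GMRES estimates are proved in Section \ref{sec:gmres} and compared with MINRES in Section \ref{sec:minres}. Section \ref{sec:concl} contains concluding remarks. Two facts about Green functions are proved in the appendix.

\section{Nested Schur complement based preconditioners and their scalar models}\label{sec:fact}
Let $L$ and $U$ be the block matrices whose only nonzero blocks are
$$
L_{i+1,i}=(-1)^iS_{i+1}^{-1}C_i,\qquad U_{i,i+1}=(-1)^iS_i^{-1}B_i^T .
$$
Then $L^n=U^n=0$, and the definition of the $S_i$ gives
\begin{equation}\label{TLU}
\Delta:=I-LU=\mathrm{diag}(S_i^{-1}A_i),\qquad \cT_n=\Delta+L-U=(I+L)(I-U).
\end{equation}
This is the usual block $LDU$ decomposition, multiplied by $\cD_n^{-1}$. We insert a parameter into it. For $w\ne0$ and $\lambda=w-1/w$, put
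\begin{equation}\label{Nw}
\cN(w)=w^{-1}(I+wL)(I-wU)=w\Delta+L-U-\lambda I .
\end{equation}
It follows that
\begin{equation}\label{key}
\cT_n-\lambda I=\cN(w)-(w-1)\Delta,\qquad \cN(w)^{-1}=wG(w),
\end{equation}
where $G(w)=(I-wU)^{-1}(I+wL)^{-1}$ is a matrix polynomial of degree at most $2n-2$.

Under (S), norms, adjoints and the order $\preceq$ between operators refer to the inner product $(u,v)=v^H\cS_nu$, unless otherwise indicated. In this inner product $U=L^*$ and $\Delta=I-LL^*\succeq0$; compare \cite[Section 2]{SZ}. Conversely, let $L$ be any real matrix supported on the first block subdiagonal, with $\|L\|_2\le1$. It arises from a system satisfying (S) with $\cS_n=I$, namely
\begin{equation}\label{realize}
A_1=I,\qquad B_i=(-1)^iL_{i+1,i},\qquad A_{i+1}=I-B_iB_i^T.
\end{equation}

Let $Z_k$ be the $k$-by-$k$ matrix with ones on the first subdiagonal and zeros elsewhere. For $0\le\theta\le1$, define
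$$
J_k^\theta=\theta e_1e_1^T+Z_k-Z_k^T,\qquad J_k=J_k^1=(I+Z_k)(I-Z_k^T).
$$
By (\ref{realize}), any direct sum of matrices $J_k$, $k\le n$, which includes $J_n$ is the matrix $\cT_n$ of a system satisfying (S) and (Z), after a permutation. The permutation places the $l$-th coordinate of each summand in block $l$.

The characteristic polynomial $p_k^\theta$ of $J_k^\theta$ obeys the recurrence (\ref{pbar}), with $p^\theta_0=1$ and $p_1^\theta=\lambda-\theta$. In particular $p_k^1=\bar p_k$. Induction on $l$ gives
\begin{equation}\label{cyclic}
p_l^\theta(J_k^\theta)e_1=e_{l+1},\qquad 0\le l<k .
\end{equation}
If $\lambda=1/z-z$, both $z^{-k}$ and $(-z)^k$ solve the recurrence. Checking $k=0,1$, we obtain
\begin{equation}\label{closed}
(1+z^2)\,p_k^\theta(1/z-z)=\alpha z^{-k}+(-1)^k\beta z^k,\qquad \alpha=1-\theta z,\quad \beta=z(z+\theta).
\end{equation}
Taking $\theta=1$ and $z=1/w$, we see that for $w\ne0,\pm\ii$,
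\begin{equation}\label{roots}
\bar p_k(w-1/w)=0\quad\Longleftrightarrow\quad w^{2k+1}(w-1)=(-1)^{k+1}(w+1).
\end{equation}

\section{Positive stability and minimal polynomials for $n$-tuple block tridiagonal problems}\label{sec:spec}
We begin with the symmetric case. Define the parabolic segment
$$
K_*=\{x+\ii y:\ 0\le x\le 1-y^2/4\}.
$$

\begin{theorem}\label{stab}
Assume {\rm(S)}. The field of values of $\cT_n$ lies in $K_*$, and every eigenvalue $\lambda=x+\ii y$ satisfies
\begin{equation}\label{margin}
x\ \ge\ \frac{4-y^2}{4n+2}\ \ge\ \frac{2}{2n+1}\sin^2\frac{\pi}{n+1}.
\end{equation}
The last bound is asymptotically sharp: $J_n$ has an eigenvalue with real part $(\pi^2+o(1))/n^3$.
\end{theorem}

\begin{proof}
For a unit vector $v$, (\ref{TLU}) gives $\re(\cT_nv,v)=1-\|Uv\|^2\ge0$ and $|\im(\cT_nv,v)|\le2\|Uv\|$. This proves the first statement. Since $\|L\|\le1$, we also have, in terms of the blocks $v_i$ of $v$,
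$$
|\im(\cT_nv,v)|\le2\sum_{i<n}\|v_i\|\,\|v_{i+1}\|\le\|Z_n+Z_n^T\|_2=2\cos\frac{\pi}{n+1}.
$$
This gives the second inequality in (\ref{margin}).

Now let $\cT_nv=\lambda v$ with $\|v\|=1$, and write $\lambda=w-1/w$. By (\ref{key}), $\cN(w)v=(w-1)\Delta v$. Since $\cN(w)$ is invertible, $u=\Delta^{1/2}v$ is nonzero, and $x=\|u\|^2>0$. With $w=e^{s+\ii\phi}$ we have
$$
x=2\sinh s\cos\phi,\qquad y=2\cosh s\sin\phi .
$$
After replacing $w$ by $-1/w$ if necessary, $s>0$ and $\cos\phi>0$.

Consider the matrix polynomial
$$
\Theta(\zeta)=(1+\zeta^2)\Delta^{1/2}G(\zeta)\Delta^{1/2}-I,
$$
of degree at most $2n$. It is an analogue of Liv\v{s}ic's characteristic function. For $|\zeta|=1$, (\ref{Nw}) gives $\cN(\zeta)+\cN(\zeta)^*=2(\re\zeta)\Delta$. Hence
$X=\Theta(\zeta)+I=2(\re\zeta)\Delta^{1/2}\cN(\zeta)^{-1}\Delta^{1/2}$
satisfies $X+X^*=X^*X$, which means that $\Theta(\zeta)$ is unitary. The maximum principle for $\zeta^{-2n}\Theta(\zeta)$ on $|\zeta|\ge1$ yields $\|\Theta(w)\|\le|w|^{2n}$. On the other hand, $v=w(w-1)G(w)\Delta v$ implies $\Theta(w)u=\frac{w+1}{w(w-1)}u$. Therefore
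$$
|w+1|\le|w-1|\,|w|^{2n+1}.
$$
As $|w\pm1|^2=2e^s(\cosh s\pm\cos\phi)$, this is equivalent to
\begin{equation}\label{tanh}
\cos\phi\le\cosh s\,\tanh((2n+1)s).
\end{equation}
The right-hand side is at most $(2n+1)\sinh s$. Thus $x\ge2\cos^2\phi/(2n+1)$, and $\cos^2\phi\ge1-y^2/4$ completes the proof of (\ref{margin}).

For sharpness, put $k=n$ and $w=\ii e^{\zeta/n}$ in (\ref{roots}). The equation becomes $e^{(2+1/n)\zeta}=\ii(w+1)/(w-1)$, whose two sides tend locally uniformly to $e^{2\zeta}$ and $1$. By Hurwitz's theorem it has solutions $\zeta_n\to-\ii\pi$. For these, $\cos\phi\sim\pi/n$, $ns\to0$, and equality holds in (\ref{tanh}). Hence $s\sim\pi/(2n^2)$ and $x\sim\pi^2/n^3$.
\end{proof}

The next theorem needs no symmetry. We set $n_{n+1}=0$.

\begin{theorem}\label{minpoly}
Assume {\rm(Z)}. Then $n_1\ge\cdots\ge n_n$, and there is an invertible matrix $V$, each column of which is supported in a single block, such that
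\begin{equation}\label{chains}
V^{-1}\cT_nV=\bigoplus_{k=1}^n\ \bigoplus_{l=1}^{n_k-n_{k+1}}J_k .
\end{equation}
If {\rm(S)} also holds, one can take $V^T\cS_nV=I$. The polynomials $\bar p_k$ have simple roots and are pairwise coprime. Consequently $\cT_n$ is diagonalizable, each root of $\bar p_k$ has multiplicity $n_k-n_{k+1}$ as an eigenvalue, and the minimal polynomial of $\cT_n$ is
$$
\prod_{k:\ n_k>n_{k+1}}\bar p_k .
$$
\end{theorem}

\begin{proof}
We use a finite version of the Wold decomposition. Let $X_i$ be the space of vectors supported in block $i$, and let $N_i=X_i\cap\ker L$. By (Z) and (\ref{TLU}), $LU=I$ on $X_{i+1}$. So $U$ is injective there, and $X_i=N_i\oplus UX_{i+1}$. Since $X_n=N_n$, it follows that
$$
\dim N_k=n_k-n_{k+1},\qquad X_i=\bigoplus_{k\ge i}U^{k-i}N_k .
$$
For each vector $v$ of a basis of $N_k$, form the chain $v_i=U^{k-i}v$, $1\le i\le k$. On its span, $L$ acts as $Z_k$ and $U$ acts as $Z_k^T$, so $\cT_n$ acts as $J_k$. Taking all chains as the columns of $V$ proves (\ref{chains}). Under (S), $U=L^*$ is isometric on $X_{i+1}$ and its range is orthogonal to $\ker L$. Orthonormal bases of the $N_k$ then give orthonormal columns.

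Let $\lambda$ be a root of $\bar p_k$. By Theorem \ref{stab} for $J_k$, $\re\lambda>0$, so $\lambda=w-1/w$ with a unique $w$ satisfying $|w|>1$. By (\ref{roots}), $|w|^{2k+1}=|w+1|/|w-1|$. This determines $k$, so the $\bar p_k$ are pairwise coprime. The logarithmic derivative of $w^{2k+1}(w-1)/(w+1)$ equals $(2k+1+2/\lambda)/w$, which is nonzero when $\re\lambda>0$. Hence the root is simple.
\end{proof}

{\bf Remark 1.} For a twofold problem satisfying (Z) with $n_1>n_2>n_3$, the minimal polynomial is $(\lambda-1)(\lambda^2-\lambda+1)(\lambda^3-\lambda^2+2\lambda-1)$, the annihilating polynomial given in \cite[Section 2]{CJL}. For general $n$, an early arXiv version of \cite{CJL} states that $\prod_k\bar p_k(\cT_n)=0$, with an argument that identifies the eigenvalues only. The later version assumes diagonalizability. Theorem \ref{minpoly} shows that the identity always holds under (Z), and that its degree cannot be lowered when the block sizes decrease strictly.

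\section{GMRES with exact and inexact positively stable preconditioners}\label{sec:gmres}
Assume (S). Let $0\le\delta\le1/2$, and let $\widehat S_i$ be symmetric matrices such that, as quadratic forms,
\begin{equation}\label{inexact}
(1-\delta)S_i\le\widehat S_i\le(1+\delta)S_i,\qquad i=1,\ldots,n.
\end{equation}
Define $\widehat\cS_n$ and $\widehat\cD_n$ with these blocks, and put $\widehat\cT_n=\widehat\cD_n^{-1}\cA_n$. We apply unrestarted GMRES to $\widehat\cT_n$ in the $\widehat\cS_n$ inner product. It minimizes the $\widehat\cS_n^{-1}$-norm of the residual of the original system, which is also the norm minimized by MINRES with the preconditioner $\widehat\cS_n$.

Let $\PP_m$ be the set of real polynomials $p$ of degree at most $m$ with $p(0)=1$. The worst-case relative residual after $m$ steps is
$$
\rho_{n,\delta}(m)=\sup\ \min_{p\in\PP_m}\|p(\widehat\cT_n)v\|_{\widehat\cS_n}\le1 .
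$$
The supremum is over all $n$-block systems satisfying (S), with any block sizes, all $\widehat S_i$ satisfying (\ref{inexact}), and all real $v$ with $\|v\|_{\widehat\cS_n}=1$. We write $\rho_n^Z(m)$ for the same supremum with $\delta=0$, restricted to systems which also satisfy (Z).

To define $c_*$, call a compact convex set $K$ \emph{admissible} if it has interior points, is symmetric about the real axis, lies in the closed right half-plane, and contains $[-2\ii,2\ii]$. Let $\Phi$ map the exterior of $K$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$. It extends to a homeomorphism of the boundaries, and we normalize it by $\Phi(0)=1$. Then $\Phi(\bar\lambda)=\overline{\Phi(\lambda)}$. By reflection in the imaginary axis, $\Phi$ extends analytically to a disc about $0$, where
\begin{equation}\label{Phi}
\log|\Phi(\lambda)|=-\re\lambda\,\Big(\frac1{c(K)}+O(|\lambda|)\Big),\qquad c(K):=-\frac1{\Phi'(0)}>0 .
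\end{equation}
The Green function $g_K$ equals $\log|\Phi|$ outside $K$ and $0$ on $K$. We set
$$
c_*=c(K_*).
$$
Lemma \ref{const} shows that $2.19<c_*<2.25$.

\begin{theorem}\label{main}
Let $j\ge0$ be an integer. In each of the following statements, the constants $C\ge1$ and $n_0$ depend only on $t$, and $n\ge n_0$.

{\rm(a)} If $2j<t<2j+2$, then
$$
C^{-1}n^{-j}\le\rho_n^Z(\tn)\le Cn^{-j}.
$$
Moreover, there is a single $p\in\PP_{\tn}$ such that $\|V^{-1}p(\cT_n)V\|_2\le Cn^{-j}$ for every $n$-block system satisfying {\rm(Z)}, symmetric or not, with $V$ as in Theorem \ref{minpoly}.

{\rm(b)} If $jc_*<t<(j+1)c_*$, then for all $0\le\delta\le1/2$,
$$
C^{-1}\Big(\frac1n+\delta\Big)^j\le\rho_{n,\delta}(\tn)\le C\Big(\frac1n+\delta\Big)^j .
$$
\end{theorem}

The proof occupies the rest of this section. We write $\mu=1/n+\delta$. The letter $C$ denotes constants independent of $n$, $\delta$ and the system, and $n$ is taken sufficiently large.

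\subsection{Upper bounds}
The case $j=0$ is trivial, so let $j\ge1$. We expand the resolvent about $\cN(w)^{-1}$, using (\ref{key}). Each further term of the expansion is smaller near $\lambda=0$, but its degree in $w$ is higher by about $2n$. The terms are controlled by the following estimate.

\begin{lemma}\label{weight}
Consider a system satisfying {\rm(S)} with at most $n$ blocks, and let $W=(\Delta+I/n)^{1/2}$. There is an absolute constant $C$ such that
$$
\|W\cN(w)^{-1}W\|\le C\max(1,|w|)^{2n}\qquad\text{for }|w-1|\le1/2 .
$$
\end{lemma}

\begin{proof}
Let $w=e^{s+\ii\phi}$ with $-1\le s\le-1/n$. The Hermitian part of $\cN(w)$ is $\cos\phi\,(e^s\Delta+2\sinh|s|\,I)$, and $e^s\Delta+2\sinh|s|\,I\succeq W^2/e$. Hence
$$
|\cos\phi|\,\|W\cN(w)^{-1}W\|\le e .
$$
This proves the lemma when $|w|\le\varrho:=e^{-1/n}$. On the circle $|w|=\varrho$ we have $|w^2+\varrho^2|=2\varrho^2|\cos\phi|$, so the polynomial $(w^2+\varrho^2)WG(w)W$ has norm at most $2e$ there. Its degree is at most $2n$. By the maximum principle, its norm for $|w|\ge\varrho$ is at most $2e(|w|/\varrho)^{2n}=2e^3|w|^{2n}$. Finally, $|w^2+\varrho^2|\ge(\re w)^2\ge1/4$ when $|w-1|\le1/2$.
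\end{proof}

The residual polynomial will be a combination of Faber polynomials, a standard tool for matrix approximation problems; see, for example, \cite{BC,TT}. Here the origin lies on the boundary of the set, and the decay comes from Lemma \ref{weight}.

\begin{proposition}\label{upper}
Let $K$ be admissible and $t>jc(K)$. There are $d>0$ and, for all large $n$, polynomials $p_n\in\PP_{\tn}$ with the following property. Let $\widehat\cT$ come from a system with at most $n$ blocks satisfying {\rm(S)} and {\rm(\ref{inexact})}. Suppose that
\begin{equation}\label{far}
\|(\widehat\cT-\lambda I)^{-1}\|\le C'\qquad\text{whenever }\dist(\lambda,K)\ge d .
\end{equation}
Then $\|p_n(\widehat\cT)\|\le C\mu^j$, where $C$ depends only on $K$, $j$, $t$ and $C'$.
\end{proposition}

\begin{proof}
\emph{The polynomial.} Fix $\tau\in(jc(K),t)$. Put $\eta=(t-\tau)/(j+4)$, $M=\lceil\eta n\rceil$, and
$$
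f=\Phi^{\lceil\tau n\rceil}\Big(\frac{1+\Phi}2\Big)^M\Big(\frac1M\sum_{l=0}^{M-1}\Phi^l\Big)^{j+2}.
$$
Let $\tilde f$ be the polynomial part of the Laurent expansion of $f$ at infinity. It is real, and its degree is at most $tn$.

\emph{The contours.} Let $w=w(\lambda)=\lambda/2+\sqrt{1+\lambda^2/4}$ near $\lambda=0$. Then $\lambda=w-1/w$ and $\log|w|=\re\lambda\,(1/2+O(|\lambda|))$. By (\ref{Phi}) we can choose $r\in(0,1/4)$ with the following properties. On the disc $|\lambda|\le2r$, the functions $\Phi$ and $w$ are analytic, $|w-1|\le|\lambda|$, and $|\Phi-1|\ge|\lambda|/(2c(K))$. On its left half, $|w|\le1$. Its right half lies in $K$, and there
\begin{equation}\label{balance}
|\Phi|\le1\le|w|,\qquad |\Phi|^\tau|w|^{2j}\le1 .
\end{equation}

The function $\chi=\max(1,|\Phi|)^t\,|(1+\Phi)/2|^\eta$ is smaller than $1$ on $\partial K\setminus\{0\}$, and $|f|\le C\chi^n$ on bounded sets. By compactness there are $d\in(0,r)$ and $\kappa<1$ such that
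\begin{equation}\label{small}
|f(\lambda)|\le C\kappa^n\qquad\text{if }\lambda\notin\operatorname{int}K,\quad\dist(\lambda,K)\le d,\quad|\lambda|\ge r .
\end{equation}
The curve $\dist(\lambda,K)=d$ contains the segment joining $-d\pm\ii r$. Replace this segment by the polygonal path through $-1/n\pm\ii r$, and call the resulting positively oriented curve $\Gamma$. Let $\Gamma_0$ be its segment joining $-1/n\pm\ii r$. Estimate (\ref{small}) holds on $\Gamma\setminus\Gamma_0$. Let $\Gamma_+$ be the path with the same endpoints as $\Gamma_0$ which consists of two horizontal segments of length $1/n$ and the right half of the circle $|\lambda|=r$. On the two segments (\ref{small}) applies. On the half circle we have (\ref{balance}) and $\max|(1+\Phi)/2|<1$. After increasing $\kappa<1$, we obtain
\begin{equation}\label{plus}
|f|\max(1,|w|)^{2jn}\le C\kappa^n\qquad\text{on }\Gamma_+ .
\end{equation}

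Since $f-\tilde f$ is analytic outside $K$ and vanishes at infinity, $\tilde f(0)=\frac1{2\pi\ii}\int_\Gamma f(\lambda)\,d\lambda/\lambda$. Moving $\Gamma_0$ to $\Gamma_+$ crosses a pole with residue $f(0)=1$. Thus $\tilde f(0)=1+O(\kappa^n)$, and we set $p_n=\tilde f/\tilde f(0)$.

\emph{The estimate.} Write $\widehat\cT=E^{-1}\cT$, where $\cT$ is the exactly preconditioned matrix and $E=\mathrm{diag}(S_i^{-1}\widehat S_i)$. The operator $E$ is self-adjoint, and $\|E-I\|\le\delta$. The Hermitian part of $\cT-\lambda E$ is $\Delta-(\re\lambda)E$. It is positive definite for $\re\lambda<0$, and it is $\succeq W^2/2$ for $\re\lambda\le-1/n$. Hence $R(\lambda)=(\cT-\lambda E)^{-1}$ satisfies
\begin{equation}\label{left}
\|WR(\lambda)W\|\le2,\qquad\|R(\lambda)\|\le2n\qquad(\re\lambda\le-1/n).
\end{equation}
Together with (\ref{far}), this shows that $\Gamma$ encloses the spectrum of $\widehat\cT$. Therefore
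$$
\tilde f(\widehat\cT)=-\frac1{2\pi\ii}\int_\Gamma f(\lambda)R(\lambda)E\,d\lambda .
$$
By (\ref{far}), (\ref{small}) and (\ref{left}), the part $\Gamma\setminus\Gamma_0$ contributes $O(n\kappa^n)$.

For $|\lambda|\le2r$, (\ref{key}) gives $\cT-\lambda E=\cN-F$, where
$$
F=(w-1)\Delta+\lambda(E-I),\qquad\|W^{-1}FW^{-1}\|\le|\lambda|(1+n\delta)=n|\lambda|\mu .
$$
On $\Gamma_0$ we use the identity
\begin{equation}\label{neumann}
R=\sum_{l=0}^{j-1}(\cN^{-1}F)^l\cN^{-1}+(\cN^{-1}F)^jR .
\end{equation}
The sum over $l$ is analytic on the whole disc $|\lambda|\le2r$. By Lemma \ref{weight} and $\|W^{-1}\|^2\le n$, its norm is at most $Cn^j\max(1,|w|)^{2jn}$. For this sum we move $\Gamma_0$ to $\Gamma_+$, and (\ref{plus}) bounds its contribution by $Cn^j\kappa^n$.

By Lemma \ref{weight} and (\ref{left}), the last term of (\ref{neumann}) has norm at most $Cn(n|\lambda|\mu)^j$ on $\Gamma_0$. There $|\Phi|\le1+C/n$, so summing the geometric series in $f$ gives $|f|\le C(n|\lambda|)^{-j-2}$. The contribution of this term is at most
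$$
C\mu^j\int_{-r}^r\frac{n\,dy}{1+n^2y^2}\le C\pi\mu^j .
$$
The exponentially small terms are $O(n^{-j})$, and $n^{-j}\le\mu^j$.
\end{proof}

{\em Proof of the upper bounds in Theorem \ref{main}.}
For (b), apply Proposition \ref{upper} with $K=K_*$. Let $D=\dist(\lambda,K_*)\ge d$, so that $|\lambda|\le2+D$. If $\delta\le d/8$, Theorem \ref{stab} gives, for every unit vector $v$,
$$
|((\cT_n-\lambda E)v,v)|\ge D-\delta(2+D)\ge d/4 .
$$
So (\ref{far}) holds with $C'$ depending only on $d$. The norms defined by $\cS_n$ and $\widehat\cS_n$ are uniformly equivalent, and the bound follows. If $\delta>d/8$, it follows from $\rho_{n,\delta}\le1$.

For (a), Lemma \ref{const} provides an admissible $K$ and a number $t'$ with $jc(K)<t'<t$. Take $d$ and $p_n$ from Proposition \ref{upper} for $K$ and $t'$. If $\dist(\lambda,K)\ge d$, then $\lambda=1/z-z$ with $|z|\le z_0$, where $z_0<1$ depends only on $d$. The matrix $J_k^0$ is skew-symmetric with spectrum in $[-2\ii,2\ii]$, so $\|(\lambda I-J_k^0)^{-1}\|_2\le1/d$. By (\ref{closed}),
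$$
1-e_1^T(\lambda I-J_k^0)^{-1}e_1=\frac{p_k^1(\lambda)}{p_k^0(\lambda)}
=\frac{1-z+(-1)^kz^{2k+1}(1+z)}{1+(-1)^kz^{2k+2}} .
$$
This has modulus at least $(1-z_0)/2$ for all $k\ge k_*$, with $k_*$ independent of $\lambda$ and $n$. By the Sherman--Morrison formula, $J_k$ satisfies (\ref{far}) uniformly for $k\ge k_*$. Now take
$$
p=p_n\prod_{k<k_*}\frac{\bar p_k}{\bar p_k(0)}\in\PP_{\tn}.
$$
The fixed product annihilates $J_k$ for $k<k_*$, and it is uniformly bounded at the other $J_k$ because $\|J_k\|_2\le3$. Hence $\max_{k\le n}\|p(J_k)\|_2\le Cn^{-j}$. Both upper bounds in (a) follow from (\ref{chains}). \hfill$\Box$

\subsection{Lower bounds}
For a single matrix, worst-case GMRES can be faster than the best polynomial in the operator norm. On our classes this cannot happen, because they are closed under direct sums. The convexity argument is known from the study of ideal GMRES; compare \cite{FJKM}.

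\begin{lemma}\label{minimax}
We have $\rho_{n,\delta}(m)=\inf_{p\in\PP_m}\sup\|p(\widehat\cT_n)\|_{\widehat\cS_n}$, with the supremum over the same systems and preconditioners as before. The analogous identity holds for $\rho_n^Z(m)$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of quadratic forms $p\mapsto\|p(\widehat\cT_n)v\|_{\widehat\cS_n}^2$, on real polynomials of degree at most $m$, which occur in the definition of $\rho_{n,\delta}(m)$. It is bounded, since $\|\widehat\cT_n\|_{\widehat\cS_n}\le8$. It is convex: take the blockwise direct sum of two systems and the vector $\sqrt a\,v\oplus\sqrt{1-a}\,v'$. Put $\varphi(\gamma)=\inf_{p\in\PP_m}\gamma(p)$. The minimax theorem on the compact convex set $\overline{\mathcal G}$ gives
$\inf_p\sup_{\gamma\in\mathcal G}\gamma(p)=\sup_{\overline{\mathcal G}}\varphi$.
If $\gamma\in\overline{\mathcal G}$ and $\gamma_0$ lies in the relative interior of $\mathcal G$, then $\gamma_a=(1-a)\gamma+a\gamma_0\in\mathcal G$ for $0<a\le1$, and $\varphi(\gamma_a)\ge(1-a)\varphi(\gamma)$. Thus $\sup_{\overline{\mathcal G}}\varphi=\sup_{\mathcal G}\varphi=\rho_{n,\delta}(m)^2$. The proof for $\rho_n^Z$ is the same.
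\end{proof}

From now on, let
$$
\theta=1\quad\text{if }\delta\le1/n,\qquad\theta=1/(1+\delta)\quad\text{if }\delta>1/n .
$$
Take the system with $\cS_n=I$ and $\cT_n$ a permutation of $J_1\oplus\cdots\oplus J_n$, and put $\widehat S_i=\theta^{(-1)^i}I$. Then (S), (Z) and (\ref{inexact}) hold, and $\widehat\cS_n^{1/2}\widehat\cT_n\widehat\cS_n^{-1/2}$ is a permutation of $J_1^\theta\oplus\cdots\oplus J_n^\theta$. It therefore suffices to bound
$$
\epsilon(p)=\max_{k\le n}\|p(J_k^\theta)\|_2
$$
from below. For a Laurent polynomial $X=\sum_lx_lz^l$, write $\|X\|_1=\sum_l|x_l|$. This norm is submultiplicative.

\begin{proposition}\label{lower}
Let $j\ge0$, $t>0$, $a>0$ and $0<\sigma\le1/10$, with $a+10\sigma\le2j+2$. There are $c_0,\omega_0>0$ such that the following holds for all large $n$, uniformly in $\delta$. Let $p\in\PP_{\tn}$, and put
$$
P(z)=p(1/z-z),\qquad M=\lfloor\sigma n\rfloor,\qquad H(z)=\Big(\frac{1+1/z}2\Big)^M .
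$$
Write $HP=P_0+P_1$, where $P_1$ consists of the terms with exponent greater than $an$. If $\|P_1\|_1\le\omega_0$, then $\epsilon(p)\ge c_0\mu^j$.
\end{proposition}

\begin{proof}
Write $\epsilon=\epsilon(p)$, and let $\alpha,\beta$ be as in (\ref{closed}).

\emph{Step 1: division by $p_k^\theta$.} Put
$$
q=\frac1M\sum_{l=0}^{M-1}(-1)^lp_l^\theta,\qquad Q(z)=(1+z^2)\,q(1/z-z).
$$
By (\ref{closed}), $\|Q\|_1\le4$, $Q(1)\ge2\theta\ge1$, and the exponents of $Q$ lie in $[-2\sigma n,2\sigma n]$. Let $k$ be odd, with $M\le k\le n$. By (\ref{cyclic}), $\|q(J_k^\theta)e_1\|_2=M^{-1/2}$. Divide with remainder:
$$
pq=u_kp_k^\theta+\sum_{l<k}b_{kl}\,p_l^\theta .
$$
Again by (\ref{cyclic}), the $b_{kl}$ are the entries of $p(J_k^\theta)q(J_k^\theta)e_1$. So $b_k(z)=\sum_{l<k}b_{kl}z^l$ satisfies $\|b_k\|_1\le\sqrt{n/M}\,\epsilon\le C\epsilon$. Formula (\ref{closed}) turns the division into
\begin{equation}\label{division}
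QP=(\alpha z^{-k}-\beta z^k)\,u_k(1/z-z)+\alpha\,b_k(1/z)+\beta\,b_k(-z).
\end{equation}

\emph{Step 2: elimination of the quotient.} Put $\Lambda=2j+t+1$, and fix an integer $N\ge\Lambda+t+2$. Let $\ell=3N+j$ if $\theta=1$, and $\ell=2N$ if $\theta<1$. In each of these two cases, fix a smooth function $\psi$ supported in $(-\Lambda-1,2-4\sigma)$, with $\psi(x)=x^\ell$ on $[-\Lambda,2-5\sigma]$. Define the linear functional
$$
\Big\langle\sum_lx_lz^l\Big\rangle=\sum_lx_l\,\psi(l/n).
$$
Multiplication by $1-z$ amounts to taking a difference of $\psi$ with step $1/n$. Since $\alpha=(1-\theta)+\theta(1-z)$ and $1-\theta\le\delta$, we have
\begin{equation}\label{diff}
|\langle\alpha^rX\rangle|\le C\mu^r\|X\|_1,\qquad0\le r\le2N .
\end{equation}
Set
$$
\Omega_k=\sum_{i=-N}^N\alpha^{N+i}\beta^{N-i}z^{-2ik}.
$$
We claim that if $k\in[(1-\sigma)n,n]$ is odd and the exponents of $Y$ lie in $[-2\sigma n,2\sigma n]$, then
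\begin{equation}\label{claim}
|\langle Y\Omega_kQP\rangle|\le C\epsilon\mu^N\|Y\|_1 .
\end{equation}
To see this, multiply (\ref{division}) by $Y\Omega_k$. In the first term the sum telescopes:
$$
\Omega_k(\alpha z^{-k}-\beta z^k)=\alpha^{2N+1}z^{-(2N+1)k}-\beta^{2N+1}z^{(2N+1)k}.
$$
The exponents of $Yu_k(1/z-z)$ have modulus at most $(t+1)n$. So all exponents of the first term have modulus at least $(2N+1)(k-1)-(t+1)n\ge(\Lambda+1)n$, and this term contributes zero. In the second term the summands with $i\le-2$, and in the third term those with $i\le-1$, have all exponents at least $2k-2\sigma n\ge(2-4\sigma)n$. They also contribute zero. Every remaining summand has the form $\alpha^NX$ with $\|X\|_1\le C\epsilon\|Y\|_1$. Now (\ref{diff}) proves (\ref{claim}).

\emph{Step 3: isolation of the summand $i=j$.} Let $k_0$ be the largest odd integer not exceeding $n$. Put $h=\lfloor\sigma n/(8N^2)\rfloor$ and $k_\nu=k_0-2h\nu$ for $0\le\nu\le2N$. These integers are odd and lie in $[(1-\sigma)n,n]$. Define Laurent polynomials $Y_\nu$ by
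$$
\prod_{|i|\le N,\ i\ne j}(x-z^{4hi})=\sum_{\nu=0}^{2N}Y_\nu(z)\,x^\nu .
$$
Since $z^{-2ik_\nu}=z^{-2ik_0}(z^{4hi})^\nu$, we obtain
$$
\sum_\nu Y_\nu\Omega_{k_\nu}=z^{-2jk_0}\Pi,\qquad
\Pi=\alpha^{N+j}\beta^{N-j}\prod_{|i|\le N,\ i\ne j}(z^{4hj}-z^{4hi}).
$$
We have $\|Y_\nu H\|_1\le4^N$, and the exponents of $Y_\nu H$ have modulus at most $4hN^2+M\le2\sigma n$. Applying (\ref{claim}) with $Y=Y_\nu H$ and $k=k_\nu$, and summing over $\nu$, gives
\begin{equation}\label{above}
|\langle z^{-2jk_0}\Pi Q\,(P_0+P_1)\rangle|\le C\epsilon\mu^N .
\end{equation}

\emph{Step 4: evaluation.} By (\ref{diff}), the contribution of $P_1$ to (\ref{above}) is at most $C\mu^{N+j}\omega_0$. The exponents of $\Pi$ have modulus at most $3N+8hN^2\le2\sigma n$. Hence those of $X=z^{-2jk_0}\Pi QP_0$ are at least $-(2j+t+5\sigma)n\ge-\Lambda n$, and at most
$$
-2j(n-1)+4\sigma n+an\le(2-5\sigma)n .
$$
For such exponents $\psi(l/n)=(l/n)^\ell$. Moreover, $\Pi$ has a zero of exact order $\ell$ at $z=1$. Therefore
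$$
\langle X\rangle=n^{-\ell}\Big(z\frac d{dz}\Big)^\ell X\Big|_{z=1}=n^{-\ell}\,\Pi^{(\ell)}(1)\,Q(1)\,P_0(1).
$$
If $\theta=1$, then $|\Pi^{(\ell)}(1)|\ge h^{2N}$ and $\mu\le2/n$. If $\theta<1$, then $|\Pi^{(\ell)}(1)|\ge h^{2N}(1-\theta)^{N+j}$ and $1-\theta\ge\mu/4$. In both cases $n^{-\ell}|\Pi^{(\ell)}(1)|\ge c_1\mu^{N+j}$, with a fixed $c_1>0$. Also $|P_0(1)|\ge1-\omega_0$, because $H(1)P(1)=1$. So (\ref{above}) yields
$$
\big(c_1(1-\omega_0)-C\omega_0\big)\mu^{N+j}\le C\epsilon\mu^N .
$$
A sufficiently small $\omega_0$ gives the assertion.
\end{proof}

{\em Proof of the lower bounds in Theorem \ref{main}.}
For (a), take $\delta=0$, $a=t$ and a small $\sigma$ in Proposition \ref{lower}. Then $P_1=0$ for every $p\in\PP_{\tn}$, and Lemma \ref{minimax} gives the result.

For (b), choose $a'$ and $a$ with $2t/c_*<a'<a<2j+2$, and choose $\sigma$ as in Proposition \ref{lower}. In Lemma \ref{minimax} it suffices to consider polynomials with $\sup\|p(\widehat\cT_n)\|_{\widehat\cS_n}\le1$, since $p=1$ is one of them. We show that $\|P_1\|_1\to0$ uniformly for these $p$.

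Let $z=e^{s+\ii\phi}$ with $s>0$, and let $\lambda=1/z-z$, so that $\re\lambda=-2\sinh s\cos\phi$. By (\ref{Phi}), there are $s_0,\phi_0>0$ such that
$$
t\,g_{K_*}(\lambda)\le a's\qquad\text{for }0<s\le s_0,\quad|\phi|\le\phi_0 .
$$
For $\phi_0\le|\phi|\le\pi$ we have $|(1+1/z)/2|\le\kappa$, with $\kappa<1$ independent of $s$. For every $\phi$ we have $|H(z)|\le1$ and $g_{K_*}(\lambda)\le s$, because $s$ is the Green function of $[-2\ii,2\ii]\subset K_*$. Fix $s\le s_0$ with $e^{ts}\kappa^\sigma\le1$, and then $\eta>0$ with $t\eta<(a-a')s$.

The exact Schur complements satisfy (\ref{inexact}). Hence $|p|\le1$ on the spectrum of every $\cT_n$ arising under (S). Lemma \ref{fill} gives $|p(\lambda)|\le\exp(tn(\eta+g_{K_*}(\lambda)))$ for large $n$. In both ranges of $\phi$ it follows that
$$
|H(z)P(z)|\le Ce^{(t\eta+a's)n},\qquad|z|=e^s .
$$
Cauchy's estimate for the Laurent coefficients now gives
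$$
\|P_1\|_1\le Ce^{(t\eta+a's)n}\sum_{l>an}e^{-sl}\longrightarrow0 .
$$
Thus Proposition \ref{lower} applies for large $n$, and Theorem \ref{main} is proved. \hfill$\Box$

\medskip
{\bf Remark 2.} For a nonsymmetric system satisfying (Z), part (a) bounds the relative residual of GMRES in the Euclidean inner product by $C\|V\|_2\|V^{-1}\|_2\,n^{-j}$. We do not claim a bound for the condition number of $V$ in that case.

\section{Comparison with the positive definite preconditioner}\label{sec:minres}
Let $\rho_n^+(m)$ be defined like $\rho_{n,0}(m)$, with $\cS_n^{-1}\cA_n$ in place of $\cT_n$. It is the worst-case relative residual of MINRES with the exact preconditioner $\cS_n$.

We use two results of Sogn and Zulehner \cite[Corollary 2.1 and Theorem 2.3]{SZ}. Under (S), the condition number of the self-adjoint operator $\cS_n^{-1}\cA_n$ is at most
$$
\kappa_n=\cos\frac{\pi}{2n+1}\Big/\sin\frac{\pi}{2(2n+1)}\sim\frac{4n}\pi .
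$$
If (Z) also holds and the block sizes decrease strictly, its eigenvalues are
\begin{equation}\label{szeig}
2\cos\frac{(2l-1)\pi}{2k+1},\qquad1\le l\le k\le n .
\end{equation}
We also use the Duffin--Schaeffer inequality \cite[Section 6.2]{Boas}: an entire function of exponential type at most $t$ which is real and bounded in modulus by $\epsilon$ on the real axis has modulus at most $\epsilon\cosh(t\im\xi)$ at every point $\xi$.

\begin{theorem}\label{minres}
For every $t>0$,
$$
\lim_{n\to\infty}\rho_n^+(\tn)=\frac1{\cosh(\pi t/4)} .
$$
The same limit holds if the systems are also required to satisfy {\rm(Z)}.
\end{theorem}

\begin{proof}
The standard Chebyshev bound on two symmetric intervals gives
$$
\rho_n^+(m)\le1\Big/\cosh\Big(\lfloor m/2\rfloor\log\frac{\kappa_n+1}{\kappa_n-1}\Big),
$$
and for $m=\tn$ the right-hand side has the stated limit.

For the converse we work in the smaller class, and pass to a subsequence along which the worst-case residual tends to its lower limit $\epsilon$. The proof of Lemma \ref{minimax} applies unchanged. So there are $p_n\in\PP_{\tn}$ with $|p_n|\le\epsilon+o(1)$ on the set (\ref{szeig}). The trigonometric polynomial $P_n(\phi)=p_n(2\cos\phi)$ obeys this bound at every \emph{node} $\phi=\pi a/b$, where $a$ and $b$ are odd, $0<b\le2n+1$, and $b$ does not divide $a$.

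We first show that $M_n=\max_{\mathbb R}|P_n|$ is bounded. Suppose that $M_n\to\infty$ along a subsequence, and let the maximum be attained at $\phi_n$. The functions $P_n(\phi_n+\xi/n)/M_n$ are bounded by $e^{t|\im\xi|}$. A subsequence converges locally uniformly to an entire function $F$ with $|F(0)|=1$. Given $d\in[\pi,2\pi]$, choose odd $b_n\le2n+1$ with $2\pi n/b_n\to d$. Among the first four points $\pi a/b_n\ge\phi_n$ with $a$ odd, two consecutive ones are nodes. Hence $F$ has two zeros in $[0,8\pi]$ at distance $d$. Since $d$ is arbitrary, $F$ has infinitely many zeros in this interval. So $F=0$, a contradiction.

Consequently, a subsequence of $P_n(\pi/2+\xi/n)$ converges locally uniformly to an entire function $F$ of exponential type at most $t$. It is real on the real axis, and $F(0)=1$. For odd $b$ with $3\le b\le2n+1$, the point $\pi/2+\pi/(2b)$ is a node if $b\equiv1\pmod4$, and $\pi/2-\pi/(2b)$ is a node if $b\equiv3\pmod4$. It follows that $|F(\xi)|\le\epsilon$ for all real $\xi$ with $|\xi|\ge\pi/4$. Let $F_e$ be the even part of $F$. The function $\xi\mapsto F_e(\sqrt{\xi^2+\pi^2/16})$ is entire, has type at most $t$, and is real and bounded in modulus by $\epsilon$ on the real axis. Its value at $\xi=\ii\pi/4$ is $1$. Hence $1\le\epsilon\cosh(\pi t/4)$.
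\end{proof}

{\bf Remark 3.} Assume (S), use exact Schur complements, and fix a tolerance $\varepsilon\in(0,1)$. As $n\to\infty$, the worst-case number of MINRES steps with $\cS_n$ is $(\frac4\pi\operatorname{arccosh}\frac1\varepsilon+o(1))n$. For $\varepsilon=10^{-6}$ the coefficient is about $18.5$. With $\cD_n$, GMRES needs fewer than $2.25n$ steps once $n$ is large enough in terms of $\varepsilon$. The residual norm and the cost of applying the preconditioner are the same in both cases. The comparison counts iterations, and does not include the cost of orthogonalization in GMRES.

\section{Concluding remarks}\label{sec:concl}
Under (Z), the matrix $\cD_n^{-1}\cA_n$ is always diagonalizable, and its minimal polynomial can have degree $n(n+1)/2$. Approximate convergence occurs much earlier. Under (S) and with exact Schur complements, the worst-case GMRES residual after $tn$ steps tends to zero for $t>c_*$ and stays away from zero for $t<c_*$. If (Z) also holds, the threshold is $2$. Passing each further multiple of the threshold gains another factor of order $1/n$. With inexact Schur complements, passing each multiple of $c_*$ gains a factor of order $1/n+\delta$. For the positive definite preconditioner, the worst-case residual does not tend to zero for any fixed $t$.

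The convergence estimates concern large $n$, and their constants are not explicit. They therefore do not predict iteration counts for a particular twofold problem, such as the Biot model in \cite{CJL}. We have not determined the order of the residual when $t$ is exactly a multiple of the threshold.

\appendix
\section{Green functions and the parabolic segment}

\begin{lemma}\label{const}
For $0<\gamma<\pi/2$, the circular segment
$$
K_\gamma=\{x+\ii y:\ x\ge0,\ x^2+4x\cot\gamma+y^2\le4\}
$$
is admissible, and $c(K_\gamma)=\nu^{-1}\tan(\pi\nu/2)$ with $\nu=\pi/(2\pi-\gamma)$. In particular, $c(K_\gamma)\to2$ as $\gamma\to0$. Moreover, $2.19<c_*<2.25$.
\end{lemma}

\begin{proof}
The set $K_\gamma$ has interior angle $\gamma$ at $\pm2\ii$. The map $\zeta=(2-\ii\lambda)/(2+\ii\lambda)$ takes its exterior onto the sector $0<\arg\zeta<2\pi-\gamma$, with $\zeta(0)=1$, $|\zeta'(0)|=1$ and $\zeta(\infty)=-1$. Then $\zeta^\nu$ maps onto the upper half-plane. The Green function of that half-plane with pole $e^{\ii\pi\nu}$ has normal derivative $\cot(\pi\nu/2)$ at $1$. So $1/c(K_\gamma)=\nu\cot(\pi\nu/2)$.

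If $K\subset K'$, then $g_K\ge g_{K'}$, and hence $c(K)\le c(K')$. The set $K_*$ is given by $x\ge0$ and $4x+y^2\le4$. Since $x^2+3x\le4x$ for $0\le x\le1$, we have $K_{\pi/4}\subset K_*\subset K_{\arctan(4/3)}$. The formula gives $2.194\ldots$ and $2.245\ldots$ for the two circular segments.
\end{proof}

\begin{lemma}\label{fill}
For every $\eta>0$, the following holds for all large $n$. If $p$ has degree at most $m$, and $|p|\le1$ on the spectrum of $\cT_n$ for every system satisfying {\rm(S)}, then
$$
|p(\lambda)|\le\exp\big(m(\eta+g_{K_*}(\lambda))\big),\qquad\lambda\in\mathbb C .
$$
\end{lemma}

\begin{proof}
For $0\le b\le1$, put
$$
T_k(b)=(I+bZ_k)(I-bZ_k^T)=(1-b^2)I+bJ_k^b .
$$
By (\ref{realize}), $T_n(b)$ is the matrix $\cT_n$ of a system satisfying (S). Let $\Sigma_n$ be the union of its spectra over $b\in[0,1]$. This set is compact. It is connected, because the eigenvalues depend continuously on $b$ and all equal $1$ at $b=0$.

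Fix $b$. The eigenvalues of $J_n^b$ have modulus at most $3$, and their real parts are nonnegative with sum $b$. So every weak limit of their normalized counting measures is carried by the imaginary axis. As $J_n^b-J_n^0$ has rank at most one, $\operatorname{tr}(J_n^b)^r-\operatorname{tr}(J_n^0)^r=O(1)$ for each fixed $r$. Each weak limit therefore has the same moments as the limiting distribution of the eigenvalues $2\ii\cos(l\pi/(n+1))$ of $J_n^0$, and so coincides with it. This distribution has support $[-2\ii,2\ii]$. The segments $1-b^2+b[-2\ii,2\ii]$ cover $K_*$. Hence $\dist(\lambda,\Sigma_n)\to0$ on $K_*$, and the convergence is uniform because distance functions are $1$-Lipschitz.

Let $\Sigma$ be a continuum with more than one point. Let $\Psi$ map $|u|>1$ conformally onto the unbounded component of its complement, with $\Psi(\infty)=\infty$. Let $g_\Sigma$ be the Green function of this component, extended by zero. The classical estimates $|\Psi'(u)|\ge\operatorname{cap}(\Sigma)(1-|u|^{-2})$ and $\operatorname{cap}(\Sigma)\ge\operatorname{diam}(\Sigma)/4$ can be found in \cite{Pom,Ran}. Integrating along the preimage of a shortest segment from $\lambda=\Psi(u)$ to $\Sigma$ gives
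$$
\dist(\lambda,\Sigma)\ge\operatorname{cap}(\Sigma)\,(|u|+|u|^{-1}-2)\ge\tfrac14\operatorname{diam}(\Sigma)\,g_\Sigma(\lambda)^2 .
$$
Since $\operatorname{diam}(\Sigma_n)\ge1$ for large $n$, we conclude that $g_{\Sigma_n}\le\eta$ on $K_*$ for large $n$. The Bernstein--Walsh inequality $|p|\le e^{mg_\Sigma}\max_\Sigma|p|$ \cite{Ran}, applied first with $\Sigma=\Sigma_n$ and then with $\Sigma=K_*$, completes the proof.
\end{proof}

\end{document}
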